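# Estimating Average Treatment Effects with Many Weak Instruments That Are All Invalid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average effect of a binary treatment given $d$ independent candidate instruments, none of which need be valid. Their direct effects may be dense, aligned with their strengths, and interactive up to a fixed order. Existing methods for this projected instrumental variable model assume a nonlinear first stage and need many more observations than instruments. We show that neither requirement is necessary. The effect is identified once the sum of the marginal first-stage associations exceeds a sharp constant. When the instruments are individually weak and jointly explain a fixed share of the treatment variance, the minimax mean squared error has exact order $\min\{1,n^{-1}(1+d/n)^m\}$, with no model for the first stage. The integer $m$ solves a Gaussian moment problem and jumps infinitely often as the joint strength decreases. Consistent estimation is therefore possible exactly when $n\gg d^{m/(m+1)}$. For additive direct effects and a first-stage $R^2$ above the odds of treatment, the threshold is $d^{2/3}$. A linear-time estimator attains the rate adaptively.

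**Keywords:** Average treatment effect, Invalid instrumental variable, Many weak instruments, Mendelian randomization, Minimax rate, Projection operator

## 1 Introduction

### 1.1 Background

Instrumental variable (IV) studies in genetics can draw on thousands of variants, each with a small effect on the treatment. These variants may also affect the outcome directly or through a heritable confounder. It is then hard to argue that any of them is valid.

Most methods for invalid instruments restrict the pattern of violations. The majority and plurality rules require enough valid instruments (Kang et al., 2016; Guo et al., 2018). Other methods require the direct effects to be uncorrelated with the instrument strengths (Kolesár et al., 2015; Bowden et al., 2015), or restrict conditional covariances (Lewbel, 2012; Tchetgen Tchetgen et al., 2021).

A different approach restricts only the functional form of the violation and uses nonlinear features of the first stage (Guo et al., 2022; Gao and Wang, 2023; Sun et al., 2023; Zhang et al., 2025). Chen and Cui (2026) give this approach a general form, the projected IV (PIV) framework. They place the violation in a closed subspace and identify the average treatment effect (ATE) under the relevance assumption that the propensity score lies outside that subspace.

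Two questions decide whether this approach can work with many instruments. The first is whether relevance must be assumed. It concerns interactions that are individually undetectable, and it becomes more demanding as the subspace grows. The second is how many observations are needed. The available theory requires accurate first-stage estimates, which do not exist for dense effects when $d$ exceeds $n$.

### 1.2 Our contributions

We answer both questions for independent instruments whose direct effects have any fixed interaction order.

First, we show that relevance follows from ordinary marginal associations, and we find the sharp threshold (Theorem 1). Second, our main result gives the minimax rate for the ATE, for all sample sizes and without logarithmic gaps (Theorem 2). Third, we construct an estimator and an honest confidence set that attain this rate without knowing the first stage or the distribution of the instruments (Theorem 3). Fourth, we show that no procedure does better even when only the signs of the first-stage effects are unknown (Theorem 4). This last step uses a leave-one-out inequality for the Fisher information of a mixture.

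Section 2 treats identification and Section 3 treats estimation. Section 4 compares the results with earlier work, and Section 5 discusses their scope. Proofs are in the Appendix.

### 1.3 Notation

We observe $n$ independent copies of $O=(Z,A,Y)$, where $Z=(Z_{[1]},\dots,Z_{[d]})$, $A\in\{0,1\}$ and $Y=Y(A)$. The potential outcomes are square integrable. Write $\beta=\mathbb E[Y(1)-Y(0)]$ and $\pi(Z)=\mathbb E[A\mid Z]$, and set
$$\lambda_j=\operatorname{Var}(Z_{[j]}),\qquad \xi_j=\frac{Z_{[j]}-\mathbb EZ_{[j]}}{\sqrt{\lambda_j}},\qquad \gamma_j=\mathbb E[A\xi_j].$$
The $R^2$ of the linear first stage is $\|\gamma\|^2/\operatorname{Var}(A)$, where $\|\cdot\|$ is the Euclidean norm. For random variables, $\|\cdot\|_r$ is the $L_r$ norm.

The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. The Hermite polynomials are defined by $e^{tv-t^2/2}=\sum_lH_l(v)t^l/l!$. Positive constants $c,C$ may change between lines and never depend on $n$ or $d$. Finally,
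$$r_m=n^{-1/2}(1+d/n)^{m/2}.$$

## 2 Identification

### 2.1 Toy example

Let the instruments be independent fair signs, and let
$$Y=\beta A+\sum_j\vartheta_jZ_{[j]}+\epsilon,\qquad \mathbb E[\epsilon\mid Z]=0.$$
If $\vartheta_j=b\gamma_j$ for all $j$, every Wald ratio equals $\beta+b$. The instruments then agree unanimously on the wrong answer.

An additive propensity score, however, would take the values $\mathbb EA\pm\sum_j|\gamma_j|$. If $|\gamma_j|=h/\sqrt d$, these leave $[0,1]$ for large $d$. Some interactions must therefore predict the treatment, and these interactions are valid instruments.

The following heuristic indicates where to find them. The score $T=\gamma^\top Z/h$ is nearly normal, and a bounded nonconstant function of a normal variable is not a polynomial. So some $H_m(T)$ with $m\ge2$ should be correlated with $A$. An estimated score has squared correlation of order $n/(n+d)$ with $T$, and applying $H_m$ raises this to the power $m$. This suggests the rate $r_m$.

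### 2.2 The projected IV model

Fix an integer $k\ge1$ and a constant $K\ge1$. Let $\mathcal H_k$ be the span of the square-integrable functions that depend on at most $k$ instruments.

**Assumption 2.1.** The instruments are independent, $|Z_{[j]}|\le1$, and $\lambda_j\ge1/K$.

**Assumption 2.2** (PIV; Chen and Cui, 2026). (a) $\mathbb E[Y(0)\mid Z]\in\mathcal H_k$. (b) $\operatorname{Cov}\{Aq(Z),Y(1)-Y(0)\}=0$ for all $q\perp\mathcal H_k$.

Under independence, $\mathcal H_k$ is closed by the Hoeffding decomposition. Since $Y=Y(0)+A\{Y(1)-Y(0)\}$, Assumption 2.2 implies
$$\mathbb E[Y-\beta A\mid Z]\in\mathcal H_k.\tag{2.1}$$
Conversely, any $\beta$ satisfying (2.1) is the ATE of the PIV model $Y(a)=Y+\beta(a-A)$. Thus $\beta$ is identified if and only if $\pi\notin\mathcal H_k$. The case $k=1$ contains the linear outcome model of Kang et al. (2016), with no restriction on the direct effects.

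### 2.3 Relevance from marginal associations

Let $\psi_j=\psi_j(Z_{[j]})$ be any mean-zero codings with $|\psi_j|\le1$, signed so that $\mathbb E[A\psi_j]\ge0$. Define $\Lambda=\sum_j\mathbb E[A\psi_j]$. For $p\in(0,1)$, define
$$B_k(p)=\max\{P'(0):\ \deg P\le k,\ \ P(0)=p,\ \ 0\le P\le1\text{ on }[-1,1]\}.$$
Then $B_1(p)=\min(p,1-p)$. The Bernstein–Szegő inequality gives $B_k(p)\le k\sqrt{p(1-p)}$, and Chebyshev polynomials give equality when $k$ is odd and $p=1/2$.

**Theorem 1** (Identification). *Let $p=\mathbb EA\in(0,1)$.*

*(a) Under Assumptions 2.1 and 2.2, the ATE is identified whenever $\Lambda>B_k(p)$.*

*(b) The threshold is sharp. For every $b<B_k(p)$ and all large $d$, there is a law with fair-sign instruments, $\mathbb EA=p$ and $\Lambda>b$ under which the ATE is not identified.*

For fair-sign instruments, it therefore suffices that
$$\sum_j|\operatorname{Corr}(A,Z_{[j]})|>k.$$
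This condition involves only marginal summary statistics. In the toy example its left side grows like $\sqrt d$.

The same argument gives information when the homogeneity condition, Assumption 2.2(b), fails. Let $A(z)$ be the potential treatment, let $\tau=Y(1)-Y(0)$, and put $\omega=\sum_j\int A(z)\psi_j(z_{[j]})\,dP_Z(z)$. If $A(z)$ and $\psi_j$ are monotone in $z_{[j]}$ in the same direction for every $j$, then $\omega\ge0$. In that case $\mathbb E[\omega\tau]/\mathbb E\omega$ is an average effect among compliers.

**Proposition 1** (Heterogeneous effects). *Suppose that Assumptions 2.1 and 2.2(a) hold, $Z$ is independent of $\{A(\cdot),\tau\}$, $|\tau|\le b$, and $\Lambda>0$. Then the identified set of $\mathbb E[\omega\tau]/\mathbb E\omega$ has diameter at most $2kb/\Lambda$.*

## 3 Minimax analysis

### 3.1 The minimax rate

Let $\mathcal M_k$ be the set of pairs $(P,\beta)$ that satisfy Assumption 2.1, Equation (2.1), $\mathbb EY^4\le1$ and $|\beta|\le1$. For a given instrument law $P_Z$, let $\mathcal P(p,h,\eta)$ be the subset with that instrument law and with
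$$|\mathbb EA-p|\le\eta,\qquad \|\gamma\|\ge h-\eta,\qquad \max_j|\gamma_j|\le\eta.\tag{3.1}$$
Thus $p$ is the prevalence of treatment, $h$ is the joint strength, and each instrument is weak. Nothing else is assumed about $\pi$.

**Definition 3.1** (Critical order). For $m\ge k$, let
$$h_{k,m}(p)=\sup\big\{\mathbb E[Gg(G)]:\ 0\le g\le1,\ \ \mathbb Eg(G)=p,\ \ \mathbb E[g(G)H_l(G)]=0\text{ for }k<l\le m\big\}.$$
The critical order is $m_*=\min\{m>k:\ h_{k,m}(p)<h\}$.

The number $h_{k,m}(p)$ is the greatest strength at which a probability can have no components of orders $k+1,\dots,m$. It is nonincreasing in $m$. Its first value, $h_{k,k}(p)=\phi\{\Phi^{-1}(p)\}$, is the strength of a deterministic threshold rule.

**Proposition 2** (Size of the critical order). *(a) As $m\to\infty$, $h_{k,m}(p)\sim B_k(p)/\sqrt{2m}$. Hence $m_*$ is finite for every $h>0$, and*
$$m_*\sim\frac{B_k(p)^2}{2h^2}\qquad\text{as }h\downarrow0.$$
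*(b) $h_{1,2}(p)\le\min(p,1-p)$.*

**Theorem 2** (Minimax rate). *Fix $k$, $K$, $p\in(0,1)$ and $0<h\le\phi\{\Phi^{-1}(p)\}$. For every sufficiently small $\eta>0$, there are constants $c,C,d_0$ such that, for all $n\ge1$, all $d\ge d_0$ and every $P_Z$ satisfying Assumption 2.1,*
$$c\min\{1,r_{m_*}^2\}\ \le\ \inf_{\hat\beta}\ \sup_{\mathcal P(p,h,\eta)}\mathbb E(\hat\beta-\beta)^2\ \le\ C\min\{1,r_{m_*}^2\}.$$
*The upper bound is attained without knowledge of $P_Z$.*

**Corollary 3.1.** *As $d\to\infty$, uniformly consistent estimation is possible if and only if $n/d^{m_*/(m_*+1)}\to\infty$. The rate $n^{-1/2}$ is attainable if and only if $d=O(n)$.*

Two cases illustrate the result.

- **Additive direct effects.** Let $k=1$ and $h>p$, that is, $R^2>p/(1-p)$. Then $m_*=2$, and the required sample size is $d^{2/3}$. This covers a normal liability model with prevalence $1\%$ in which the instruments explain $20\%$ of the liability variance, for which $h\approx0.012$.
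- **A balanced treatment.** Let $p=1/2$ and let $k$ be odd. Then $m_*\sim k^2/(2R^2)$ as $R^2\downarrow0$. The sample size exponent passes through infinitely many jumps and approaches one without reaching it.

Chen and Cui (2026) note that enlarging the subspace protects validity at the expense of relevance. Theorem 2 quantifies this cost. A larger fixed $k$ leaves the rate unchanged when $d=O(n)$, and otherwise affects it only through $m_*$.

### 3.2 Adaptive estimator

Let $\sum^*$ denote summation over tuples $(j_1,\dots,j_m)$ of distinct indices, and define
$$q_m(Z)=\sum\nolimits^*\prod_{l=1}^m\gamma_{j_l}\xi_{j_l},\qquad \kappa_m=\mathbb E[Aq_m(Z)].$$
For $m>k$ we have $q_m\perp\mathcal H_k$, so $\mathbb E[(Y-\beta A)q_m]=0$. The next result shows that one of finitely many such instruments is strong, whatever the form of the first stage.

**Proposition 3** (Automatic relevance). *If $m>k$ and $h>h_{k,m}(p)$, there is an $\eta>0$, depending only on $(k,m,K,p,h)$, such that Assumption 2.1 and (3.1) imply $\max_{k<l\le m}|\kappa_l|\ge\eta$.*

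When $d\gg n$, the function $q_m$ cannot be estimated consistently, but its moments with $A$ and $Y$ still can. Fix $M>k$ and split the sample into $3M+1$ folds of size $N=\lfloor n/(3M+1)\rfloor\ge2$. Denote the main fold by $\{O_i^{(0)}\}_{i\le N}$. Each $l=1,\dots,M$ receives three further folds:

1. The first gives the unbiased sample covariances $\hat c_j^{(l)}$ of $A$ and $Z_{[j]}$.
2. The second gives the sample variances $\hat\lambda_j^{(l)}$, truncated to $[1/K,1]$.
3. The third supplies comparison instruments $\{Z_i^{(l)}\}_{i\le N}$.

For a function $W$ of $O$, set
$$Q_{m,i}=\sum\nolimits^*\prod_{l=1}^m\frac{\hat c^{(l)}_{j_l}}{\hat\lambda^{(l)}_{j_l}}\Big(Z^{(0)}_{i[j_l]}-Z^{(l)}_{i[j_l]}\Big),\qquad \hat\mu_m(W)=\frac1N\sum_{i=1}^NQ_{m,i}W_i^{(0)}.$$
A sum $\sum^*\prod_lx_{l,j_l}$ is the coefficient of $t_1\cdots t_m$ in $\prod_j(1+\sum_lt_lx_{l,j})$. The computation therefore takes $O(nd)$ operations for fixed $M$.

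**Lemma 3.1.** *Under Assumption 2.1, there is $C_0=C_0(K,M)$ such that, for $m\le M$ and $\|W\|_4\le2$,*
$$\mathbb E\{\hat\mu_m(W)-\mathbb E[Wq_m]\}^2\le C_0r_m^2.$$

Choose $\hat m$ to maximize $|\hat\mu_m(A)|/r_m$ over $k<m\le M$. Let $\hat\beta$ be $\hat\mu_{\hat m}(Y)/\hat\mu_{\hat m}(A)$ truncated to $[-1,1]$, with $\hat\beta=0$ if the denominator vanishes. Define also
$$\mathcal C_\alpha=\Big\{b\in[-1,1]:\ |\hat\mu_m(Y)-b\hat\mu_m(A)|\le(C_0M/\alpha)^{1/2}r_m\text{ for all }k<m\le M\Big\}.$$

**Theorem 3** (Adaptive upper bound). *For every $(P,\beta)\in\mathcal M_k$, we have $\Pr(\beta\in\mathcal C_\alpha)\ge1-\alpha$ and*
$$\{\mathbb E(\hat\beta-\beta)^2\}^{1/2}+\mathbb E\operatorname{diam}(\mathcal C_\alpha)\le C\min_{k<m\le M}\frac{r_m}{|\kappa_m|},$$
*where $C$ depends only on $(K,M,\alpha)$.*

**Remark 3.1.** Coverage requires no strength condition. Moreover, (2.1) enters the proof only through $\mathbb E[(Y-\beta A)q_m]=0$ for $k<m\le M$. Direct effects of arbitrary order are harmless if they are orthogonal to these $M-k$ functions.

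### 3.3 Lower bound

Fix $\theta\in(0,1)$ and a function $g:\mathbb R\to[c_0,1-c_0]$ with $c_0>0$. For $\sigma\in\{-1,1\}^d$, define
$$T_\sigma=d^{-1/2}\sum_j\sigma_j\xi_j,\qquad \tilde g(t)=\mathbb Eg\big(\theta t+\sqrt{1-\theta^2}\,G\big).$$

**Theorem 4** (Lower bound). *Let $m>k$, and suppose that $\mathbb E[g(G)H_l(G)]=0$ for $k<l<m$. Fix any $P_Z$ satisfying Assumption 2.1. Consider the members of $\mathcal M_k$ with this instrument law and with $\pi=\tilde g(T_\sigma)$ for some $\sigma$. For $n\ge1$ and $d\ge d_0$:*

*(a) every estimator has worst-case mean squared error at least $c\min(1,r_m^2)$;*

*(b) every confidence set with uniform coverage at least $3/4$ has worst-case expected diameter at least $c\min(1,r_m)$.*

*The constants depend only on $(g,\theta,k,m,K)$.*

The proof draws $\sigma$ at random. This makes the observations dependent, and the data carry substantial information about $\sigma$ under both hypotheses. The following inequality reduces the problem to a single observation.

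**Lemma 3.2** (Leave-one-out information inequality). *Let $(\mathbf Z,V_1,\dots,V_n)$ have any joint law that does not depend on $\delta$. Given these variables, let $L_1,\dots,L_n$ be independent with positive, uniformly bounded densities*
$$\ell_\delta(\cdot\mid V_i)=\ell_0(\cdot\mid V_i)+\delta\dot\ell(\cdot\mid V_i),\qquad 0\le\delta\le\delta_0.$$
*Put $\bar\ell_i(x)=\mathbb E[\dot\ell(x\mid V_i)\mid\mathbf Z,(V_j)_{j\ne i}]$. The Fisher information about $\delta$ in $(\mathbf Z,L_1,\dots,L_n)$ satisfies*
$$I(\delta)\le\sum_{i=1}^n\mathbb E\int\frac{\bar\ell_i(x)^2}{\ell_\delta(x\mid V_i)}\,dx.$$

## 4 Connections to existing literature

### 4.1 Invalid and weak instruments

Interactions of independent instruments were used for identification by Sun et al. (2023) and Zhang et al. (2025), who assume that the interactions are relevant. Gao and Wang (2023) observe that a binary treatment naturally has a nonlinear first stage. Theorem 1 and Proposition 3 show when nonlinearity is forced, and bound it below uniformly in $d$.

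The sample sizes also differ. The adaptive estimator of Chen and Cui (2026) is analyzed under a first-stage error of $o_p(n^{-1/4})$. At the dense linear rate $\sqrt{d/n}$, this means $n\gg d^2$. Zhang et al. (2025) require the number of moments to be at most of the order of the concentration parameter. With all pairwise interactions and a nondegenerate residual variance, this means $n\gtrsim d^2$. Theorem 2 gives the parametric rate at $n\asymp d$ and consistency below it.

With many valid instruments of fixed joint strength, the consistency threshold is $n\asymp d^{1/2}$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). This corresponds to $m=1$. Our estimator is a higher-order version of split-sample IV (Angrist and Krueger, 1995).

### 4.2 Bounded polynomials and high-dimensional functionals

The principle that a bounded low-degree function cannot be spread over many weak coordinates is due to Dinur et al. (2007). The inequality behind Theorem 1 is a prevalence-dependent version of Lemma 3.10 of Filmus et al. (2016). The scale $\sqrt{2m}$ in Proposition 2 is familiar from weighted polynomial approximation (Mhaskar and Saff, 1984).

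Kong and Valiant (2018) estimate explained variance with $n\ll d$, and Sawaya et al. (2024) estimate a single-index link with $n\asymp d$. Hermite orders govern the computational cost of learning an index (Damian et al., 2024), whereas the limit here is information-theoretic. Our use of two posterior draws and their overlap is borrowed from spin glass theory (Talagrand, 2011).

## 5 Discussion

With a binary treatment, many weak instruments supply the relevance that the PIV framework needs. The interaction bound in Assumption 2.2 remains a substantive restriction, and it depends on the scale of the outcome. We have not tracked constants. They deteriorate as $h\downarrow0$, because the propensity score can then be polynomial except in the far tails of the score.

The upper bound also covers independent blocks of dependent instruments, with violations that are sums of functions of at most $k$ blocks. One takes $Z_{[j]}$ to be a bounded scalar summary of block $j$, and conditioning on the summaries preserves (2.1). Unrestricted dependence among the instruments, continuous covariates, and the sharp asymptotic constant remain open.

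## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13, 225–235.

Bowden, J., Davey Smith, G. and Burgess, S. (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *Int. J. Epidemiol.* 44, 512–525.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Chen, S. and Cui, Y. (2026). Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Dinur, I., Friedgut, E., Kindler, G. and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160, 389–412.

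Filmus, Y., Hatami, H., Keller, N. and Lifshitz, N. (2016). On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.* 214, 167–192. arXiv:1404.3396.

Gao, W. Y. and Wang, R. (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B* 80, 793–815.

Guo, Z., Zheng, M. and Bühlmann, P. (2022). Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111, 132–144.

Kolesár, M., Chetty, R., Friedman, J., Glaeser, E. and Imbens, G. W. (2015). Identification and inference with many invalid instruments. *J. Bus. Econom. Statist.* 33, 474–484.

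Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* 31.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* 30, 67–80.

Mhaskar, H. N. and Saff, E. B. (1984). Extremal problems for polynomials with exponential weights. *Trans. Amer. Math. Soc.* 285, 203–234.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89, 2663–2686.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Sun, B., Liu, Z. and Tchetgen Tchetgen, E. J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika* 110, 953–971.

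Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I.* Springer.

Tchetgen Tchetgen, E. J., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statist. Sci.* 36, 443–464.

Zhang, D., Yao, M., Liu, Z. and Sun, B. (2025). Constructive instrumental variable identification and inference with many weak interaction moments. arXiv:2504.13565.

# Appendix

We use two classical inequalities.

- *Bernstein–Szegő.* If $\deg Q\le k$ and $|Q|\le1$ on $[-1,1]$, then $Q'(0)^2+k^2Q(0)^2\le k^2$.
- *Hypercontractivity* (O'Donnell, 2014, Chapters 9–10). Let $Q$ be a multilinear polynomial of degree at most $m$ in independent variables with mean zero and variance one. If the variables are bounded by $b$, then $\|Q\|_4\le C(b,m)\|Q\|_2$. If they are fair signs, then $\|Q\|_r\le(r-1)^{m/2}\|Q\|_2$ for all $r\ge2$.

Note that $|\xi_j|\le2\sqrt K$ and $\|\gamma\|\le1$. For an integrable variable $W$, define
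$$F_W(t)=\mathbb E\Big[W\prod_j(1+t\psi_j)\Big].$$
For $|t|\le1$ the product is nonnegative and has mean one, so $F_W(t)$ is an average of $W$. If $\mathbb E[W\mid Z]\in\mathcal H_k$, independence gives $\deg F_W\le k$.

## A Proof of Propositions

### A.1 Proof of Proposition 1

We have $F_Y=F_{Y(0)}+F_{A\tau}$, where $\deg F_{Y(0)}\le k$ and $|F_{A\tau}|\le b$ on $[-1,1]$. Independence gives $F_{A\tau}'(0)=\mathbb E[\omega\tau]$ and $\mathbb E\omega=\Lambda$.

Two models with the same observed law share $F_Y$ and $\Lambda$. Their functions $F_{A\tau}$ therefore differ by a polynomial of degree at most $k$ that is bounded by $2b$ on $[-1,1]$. Its derivative at zero is at most $2kb$ in absolute value. ∎

### A.2 Proof of Proposition 2

Call $g$ feasible if it satisfies the constraints in Definition 3.1.

*Part (b).* A feasible $g$ has $\mathbb E[G^2g(G)]=p$. By Cauchy–Schwarz, $\mathbb E[Gg(G)]^2\le\mathbb E[g(G)]\,\mathbb E[G^2g(G)]=p^2$. The same argument applies to $1-g$.

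*Part (a).* Let $e_l$ be the orthonormal Hermite functions in $L_2(dv)$. The span of $e_0,\dots,e_m$ is $\{P\phi:\deg P\le m\}$, and $|e_l|\le1$. We use three standard consequences of, respectively, their three-term recurrence, their generating function and Mehler's formula:
$$\int(1+|v|)^k|e_l(v)|\,dv\le C(l+1)^{(k+1)/2},\tag{A.1}$$
$$\phi(v-x)=c\,e^{-x^2/4}\sum_{l\ge0}\frac{(x/\sqrt2)^l}{\sqrt{l!}}\,e_l(v),\tag{A.2}$$
$$e_l(v)^2\le C_t\exp(2tl-v^2\tanh t)\qquad(t>0).\tag{A.3}$$
Fix $\epsilon\in(0,1)$.

*Upper bound.* Let $g$ be feasible, and let $s=\sum_{l\le k}\mathbb E[g(G)H_l(G)]H_l/l!$. Then $|g-s|\le C(1+|v|)^k$, and $\int(g-s)e_l\,dv=0$ for $l\le m$.

Put $x_m=\sqrt{2m(1-\epsilon)}$. Up to a constant, the squared coefficients in (A.2) are Poisson probabilities with mean $x^2/2$. They are at most $Ce^{-c_\epsilon l}$ when $|x|\le x_m$ and $l>m$. By (A.1),
$$\sup_{|x|\le x_m}|\mathbb Eg(G+x)-\mathbb Es(G+x)|\to0,$$
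uniformly over feasible $g$.

The polynomial $S(x)=\mathbb Es(G+x)$ has degree at most $k$, with $S(0)=p$ and $S'(0)=\mathbb E[Gg(G)]$. For large $m$, the polynomial $p+(1-\epsilon)\{S(x_mt)-p\}$ therefore maps $[-1,1]$ into $[0,1]$. Hence $(1-\epsilon)x_mh_{k,m}(p)\le B_k(p)$.

*Lower bound.* Now put $x_m=\sqrt{2m(1+\epsilon)}$. Let $P$ attain $B_k(p)$, and set $P_\epsilon=p+(1-\epsilon)(P-p)$. Define
$$s(v)=P_\epsilon(v/x_m)+p-\mathbb EP_\epsilon(G/x_m),\qquad u(v)=\{p-s(v)\}1\{|v|>x_m\},$$
$$g=s+u-\sum_{l\le m}\Big(\int ue_l\,dv\Big)e_l.$$
For large $m$, the function $s+u$ takes values in a fixed compact subinterval of $(0,1)$.

Choose $t>0$ with $(1+\epsilon)\tanh t>t$. By (A.3), $|e_l(v)|\le Ce^{-cv^2}$ for $l\le m$ and $|v|>x_m$. The last sum in $g$ therefore tends to zero uniformly, so $0\le g\le1$ for large $m$.

By construction, $g$ and $s$ have the same Gaussian moments through order $m$. Thus $g$ is feasible, and
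$$\mathbb E[Gg(G)]=\mathbb Es'(G)\sim(1-\epsilon)B_k(p)/x_m.$$
Letting $\epsilon\downarrow0$ in both bounds proves the first claim. The second follows from $h_{k,m_*}(p)<h\le h_{k,m_*-1}(p)$. ∎

### A.3 Proof of Proposition 3

Suppose the claim fails. Then there is a sequence of laws satisfying (3.1), with $\eta\to0$ and $\kappa_l\to0$ for $k<l\le m$.

Put $x_j=\gamma_j\xi_j/\|\gamma\|$ and $T=\sum_jx_j$. Since $\max_j|x_j|\to0$ uniformly, $T$ converges in law to $G$. Also $\sum_jx_j^2\to1$ and $\sum_jx_j^r\to0$ in probability for each $r\ge3$. As formal power series,
$$\sum_l\frac{q_l}{\|\gamma\|^l}\frac{t^l}{l!}=\prod_j(1+tx_j)=\exp\Big\{\sum_{r\ge1}\frac{(-1)^{r-1}t^r}{r}\sum_jx_j^r\Big\}.$$
Hence $q_l/\|\gamma\|^l-H_l(T)\to0$ in probability. The second moment of $q_l/\|\gamma\|^l$ is at most $l!$, which gives uniform integrability.

Along a subsequence, $(A,T)$ converges in law to some $(A_\infty,G)$. Let $g(G)=\mathbb E[A_\infty\mid G]\in[0,1]$. Passing to the limit gives
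$$\mathbb Eg(G)=p,\qquad \mathbb E[g(G)H_l(G)]=0\quad(k<l\le m),\qquad \mathbb E[Gg(G)]=\lim\|\gamma\|\ge h.$$
This contradicts $h>h_{k,m}(p)$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

(a) We have $0\le F_A\le1$ on $[-1,1]$, $F_A(0)=p$ and $F_A'(0)=\Lambda$. If $\pi\in\mathcal H_k$, then $\deg F_A\le k$, and so $\Lambda\le B_k(p)$.

(b) Take $P_\epsilon$ from Section A.2, $\psi_j=Z_{[j]}$ and $\bar Z=d^{-1}\sum_jZ_{[j]}$. Set
$$\pi(Z)=P_\epsilon(\bar Z)+p-\mathbb EP_\epsilon(\bar Z).$$
For large $d$, this is a probability in $\mathcal H_k$ with mean $p$. Since $\mathbb E\bar Z^2=1/d$ and $\mathbb E|\bar Z|^3=O(d^{-3/2})$, we have $\Lambda=d\,\mathbb E[\bar Z\pi]\to(1-\epsilon)B_k(p)$. Take $\epsilon$ small. ∎

### B.2 Proof of Theorem 2

*Upper bound.* Apply Theorem 3 with $M\ge m_*$ and Proposition 3 with $m=m_*$. Here we use that $r_l\le r_{m_*}$ for $l\le m_*$, that $|\hat\beta-\beta|\le2$, and that the classes shrink as $\eta$ decreases. If $n$ is too small to form the folds, use $\hat\beta=0$.

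*Lower bound.* We have $h\le h_{k,m_*-1}(p)$. Choose $g$ feasible for $h_{k,m_*-1}(p)$ with $\mathbb E[Gg(G)]>h-\eta$. Mixing $g$ slightly with the constant $p$ preserves these properties and bounds $g$ away from $0$ and $1$. Choose $\theta<1$ with $\theta\,\mathbb E[Gg(G)]>h-\eta$.

The function $\tilde g$ is bounded and Lipschitz. If $\pi=\tilde g(T_\sigma)$, then
$$|\gamma_j|=\big|\mathbb E\big[\xi_j\{\tilde g(T_\sigma)-\tilde g(T_\sigma-\sigma_j\xi_j/\sqrt d)\}\big]\big|\le C/\sqrt d.$$
By the central limit theorem, uniformly in $\sigma$ and $P_Z$,
$$\mathbb EA\to p,\qquad \|\gamma\|\ge\mathbb E[AT_\sigma]\to\theta\,\mathbb E[Gg(G)].$$
For large $d$, the submodel in Theorem 4 with $m=m_*$ is therefore contained in $\mathcal P(p,h,\eta)$. ∎

### B.3 Proof of Theorem 3

Let $S=\max_{k<l\le M}|\hat\mu_l(Y-\beta A)|/r_l$. Lemma 3.1 gives $\mathbb ES^2\le C_0M$, and coverage follows from Markov's inequality.

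Fix $m$ with $\kappa_m\ne0$, and let $\mathcal E$ be the event $|\hat\mu_m(A)|\ge|\kappa_m|/2$. By Lemma 3.1,
$$\Pr(\mathcal E^c)\le\min\{1,\,4C_0r_m^2/\kappa_m^2\}.$$
On $\mathcal E$, the definitions of $\hat m$ and $\mathcal C_\alpha$ give
$$|\hat\beta-\beta|\le\frac{S}{|\hat\mu_{\hat m}(A)|/r_{\hat m}}\le\frac{2Sr_m}{|\kappa_m|},\qquad \operatorname{diam}(\mathcal C_\alpha)\le\frac{4(C_0M/\alpha)^{1/2}r_m}{|\kappa_m|}.$$
On $\mathcal E^c$, both quantities are at most $2$. Taking expectations proves the theorem. ∎

### B.4 Proof of Theorem 4

For sign vectors $\sigma,\sigma'$, define
$$\rho=\frac{\sigma^\top\sigma'}d,\qquad \zeta_\sigma=d^{-3/2}\sum_j\sigma_j\mathbb E\xi_j^3,\qquad \varepsilon=|\rho|^{1/2}+|\zeta_\sigma|^{1/3}+|\zeta_{\sigma'}|^{1/3}+d^{-1/4}.$$
Let
$$V=\theta T_\sigma+\sqrt{1-\theta^2}\,G,\qquad V'=\theta T_{\sigma'}+\sqrt{1-\theta^2}\,G'.$$
These share the same $Z$, while $G$ and $G'$ are independent standard normals independent of $Z$. We need two lemmas.

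**Lemma B.1.** *Let $F$ have polynomial growth and satisfy $\mathbb E[F(G)G^l]=0$ for $0\le l<m$. For $d\ge d_0$ and fixed $\sigma,\sigma'$,*
$$|\mathbb E[F(V)F(V')]|\le C\varepsilon^{2m}\Big(\int|F(v)|e^{-|v|}\,dv\Big)^2.$$

**Lemma B.2.** *Draw a sign vector uniformly, and generate $n-1$ conditionally independent copies of $(Z,V)$ from it. Let $\nu$ be its posterior law, and let $\sigma,\sigma'$ be conditionally independent draws from $\nu$. Then*
$$\mathbb E\varepsilon^{2m}\le C\min\{1,\ n/d+d^{-1/2}\}^m.$$

*Step 1: a submodel.* Let $s=\sum_{l\le k}\mathbb E[g(G)H_l(G)]H_l/l!$ and $f=g-s$. Then $|f(v)|\le C(1+|v|)^k$, and $\mathbb E[f(G)G^l]=0$ for $l<m$.

Choose bounded functions $b_0,\dots,b_{m-1}$ with $\mathbb E[b_l(G)G^r]=1\{l=r\}$ for $l,r<m$. Polynomials of degree below $m$ restricted to $[-1,1]$ suffice, because their Gram matrix is invertible. Let $w(y)\propto(1+y^2)^{-3}$ be a probability density, and define
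$$p_0(y,v)=\tfrac13\big[\phi\{y-f(v)\}+\phi\{y+f(v)\}+w(y)\big],$$
$$\Delta_0(y,v)=\tfrac12\big[\phi\{y-f(v)\}-\phi\{y+f(v)\}\big],$$
$$\Delta(y,v)=\Delta_0(y,v)-\sum_{l<m}\mathbb E[\Delta_0(y,G)G^l]\,b_l(v).$$
The inequality $\phi(y\pm f)\le C(1+f^2)^3w(y)$ gives
$$|\Delta|\le Cp_0,\qquad |\Delta(y,v)|\le C(1+|v|)^{6k}w(y).\tag{B.1}$$
By construction, and because the first $m$ Gaussian moments of $f$ vanish,
$$\mathbb E[\Delta(y,G)G^l]=0\quad(l<m),\qquad \int\Delta\,dy=0,\qquad \int y\Delta\,dy=f(v).\tag{B.2}$$

Given $(Z,V)$ with $V=v$, draw $(A,Y)$ from
$$\ell_\delta(a,y\mid v)=g(v)^a\{1-g(v)\}^{1-a}p_0(y,v)+\frac\delta2\Delta(y,v).$$
For $0\le\delta\le\delta_0$, with $\delta_0$ small, this is a density satisfying $cw(y)\le\ell_\delta\le Cp_0$.

Since $p_0$ is even in $y$, we have $\mathbb E[A\mid Z,V]=g(V)$ and $\mathbb E[Y\mid Z,V]=\delta f(V)$. Consequently,
$$\pi=\tilde g(T_\sigma),\qquad \mathbb E[Y-\delta A\mid Z]=-\delta\,\mathbb E[s(V)\mid Z].$$
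The last expression is a polynomial of degree at most $k$ in $T_\sigma$. So (2.1) holds with $\beta=\delta$.

Also $\mathbb EY^4\le C$. Dividing $Y$ by a fixed constant places these laws in $\mathcal M_k$ and divides $\beta$ by that constant. We suppress this rescaling.

*Step 2: the information.* Draw $\sigma$ uniformly, once for the whole sample. Let $\bar P_\delta$ be the resulting law of the $n$ observations. Apply Lemma 3.2 with $L_i=(A_i,Y_i)$ and $\mathbf Z=(Z_1,\dots,Z_n)$. By exchangeability,
$$I(\delta)\le Cn\int\frac{\mathbb E\bar\Delta(y)^2}{w(y)}\,dy,\qquad \bar\Delta(y)=\mathbb E[\Delta(y,V_1)\mid\mathbf Z,V_2,\dots,V_n].$$
The posterior of the sign vector in this conditional expectation depends only on $(Z_i,V_i)_{i\ge2}$. Therefore
$$\mathbb E\bar\Delta(y)^2=\mathbb E[\Delta(y,V)\Delta(y,V')],$$
where $(\sigma,\sigma')$ is drawn as in Lemma B.2, independently of $(Z,G,G')$.

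By Lemma B.1, (B.1) and (B.2), this is at most $Cw(y)^2\,\mathbb E\varepsilon^{2m}$. Lemma B.2 then yields
$$I(\delta)\le Cn\min\{1,\ n/d+d^{-1/2}\}^m\le C\max\{1,r_m^{-2}\}.$$
For the last inequality, use $d^{-1/2}\le n/d$ when $n\ge\sqrt d$, and $nd^{-m/2}\le1$ otherwise.

*Step 3: two hypotheses.* Integrating the derivative of the square-root density gives
$$\operatorname{TV}(\bar P_0,\bar P_\delta)\le\frac\delta2\sup_{0\le t\le\delta}I(t)^{1/2}.$$
Take $\delta=c\min(1,r_m)$, with $c$ small enough that this is at most $1/4$.

Under one of the two mixtures, any estimator then errs by at least $\delta/2$ with probability at least $3/8$. This proves (a). A confidence set with coverage $3/4$ contains both $0$ and $\delta$ with $\bar P_0$-probability at least $1/4$. This proves (b). ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 3.1

Write $\hat\gamma_j^{(l)}=\hat c_j^{(l)}/\sqrt{\lambda_j}$ and $u_j^{(l)}=\hat\gamma_j^{(l)}\lambda_j/\hat\lambda_j^{(l)}$. Then
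$$Q_{m,i}=\sum\nolimits^*\prod_{l=1}^mu^{(l)}_{j_l}\big(\xi^{(0)}_{i,j_l}-\xi^{(l)}_{i,j_l}\big),$$
and the vectors $u^{(l)}$ are independent copies of one vector $u$.

For fixed $x$, the quantity $x^\top\hat\gamma$ is a U-statistic with mean $x^\top\gamma$ and kernel $\frac12(A-A')x^\top(\xi-\xi')$. Its variance is at most $\|x\|^2/N$. The ratios $\lambda_j/\hat\lambda_j$ are independent of $\hat\gamma$, are bounded by $K$, and satisfy $\mathbb E(\lambda_j/\hat\lambda_j-1)^2\le C/N$. Now
$$x^\top(u-\gamma)=\sum_jx_j\frac{\lambda_j}{\hat\lambda_j}(\hat\gamma_j-\gamma_j)+\sum_jx_j\gamma_j\Big(\frac{\lambda_j}{\hat\lambda_j}-1\Big).$$
Condition on $\hat\lambda$ in the first sum, and apply Cauchy–Schwarz to the second. This gives
$$\mathbb E[(u-\gamma)(u-\gamma)^\top]\preceq\frac CnI,\qquad \mathbb E[uu^\top]\preceq CI,\qquad \mathbb E\|u\|^2\le C(1+d/n).\tag{C.1}$$

Let $\Pi$ be the tensor with entries $\mathbb E[W\xi_{j_1}\cdots\xi_{j_m}]$ at distinct indices and zero elsewhere. Bessel's inequality gives $\|\Pi\|^2\le m!\,\mathbb EW^2$. We have
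$$\mathbb E[\hat\mu_m(W)\mid u^{(1)},\dots,u^{(m)}]=\langle\Pi,u^{(1)}\otimes\cdots\otimes u^{(m)}\rangle,\qquad \mathbb E[Wq_m]=\langle\Pi,\gamma^{\otimes m}\rangle.$$
Replace the factors $u^{(l)}$ by $\gamma$ one at a time. By independence and (C.1), each of the $m$ resulting differences has second moment at most $C\|\Pi\|^2/n$.

Conditionally on the $u^{(l)}$, the summands of $\hat\mu_m(W)$ are independent. Each $Q_{m,i}$ expands into $2^m$ multilinear polynomials, each with second moment at most $m!\prod_l\|u^{(l)}\|^2$. By Cauchy–Schwarz and hypercontractivity, the conditional variance is at most
$$N^{-1}\|Q_{m,1}\|_4^2\,\|W\|_4^2\le CN^{-1}\prod_{l=1}^m\|u^{(l)}\|^2.$$
By (C.1), its expectation is at most $Cr_m^2$. ∎

### C.2 Proof of Lemma 3.2

The conditional density of $(L_1,\dots,L_n)$ given $\mathbf Z$ is $p_\delta(x)=\mathbb E[\prod_j\ell_\delta(x_j\mid V_j)\mid\mathbf Z]$. Differentiate, and condition the $i$th term on $\mathbf Z$ and $(V_j)_{j\ne i}$:
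$$\partial_\delta p_\delta(x)=\sum_i\mathbb E\Big[\bar\ell_i(x_i)\prod_{j\ne i}\ell_\delta(x_j\mid V_j)\,\Big|\,\mathbf Z\Big].$$
By Bayes' formula, the score therefore equals
$$\mathbb E\Big[\sum_i\chi_i\,\Big|\,\mathbf Z,L_1,\dots,L_n\Big],\qquad \chi_i=\frac{\bar\ell_i(L_i)}{\ell_\delta(L_i\mid V_i)}.$$
Given $(\mathbf Z,V_1,\dots,V_n)$, the $\chi_i$ are independent. They have mean $\int\bar\ell_i=0$, because $\int\dot\ell(x\mid v)\,dx=0$ for every $v$. Jensen's inequality gives
$$I(\delta)\le\mathbb E\Big(\sum_i\chi_i\Big)^2=\sum_i\mathbb E\chi_i^2.\qquad∎$$

### C.3 Proof of Lemma B.1

For complex $z,z'$, put $t=\max(|z|,|z'|)$ and $x_j=\theta(\sigma_jz+\sigma_j'z')/\sqrt d$. The Laplace transform of $(V,V')$ is
$$\Psi(z,z')=e^{(1-\theta^2)(z^2+z'^2)/2}\prod_j\mathbb Ee^{x_j\xi_j}.$$
For $t\le d^{1/4}$ and $d\ge d_0$, we have $\log\mathbb Ee^{x_j\xi_j}=x_j^2/2+x_j^3\,\mathbb E\xi_j^3/6+O(|x_j|^4)$. Moreover,
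$$\sum_jx_j^3\,\mathbb E\xi_j^3=\theta^3\{\zeta_\sigma(z^3+3zz'^2)+\zeta_{\sigma'}(z'^3+3z^2z')\}.$$
In this range, the entire function $R=\Psi e^{-(z^2+z'^2)/2}$ therefore satisfies
$$R=\exp\big[\theta^2\rho zz'+O\{(|\zeta_\sigma|+|\zeta_{\sigma'}|)t^3+t^4/d\}\big].$$
It follows that $|R|\le C$ for $t\le1/\varepsilon$. By Cauchy's estimates, its Taylor coefficients satisfy $|R_{ab}|\le C\varepsilon^{a+b}$.

Let $R_m=\sum_{a+b<2m}R_{ab}z^az'^b$. For $z=\pm1+\mathrm iu$ and $z'=\pm1+\mathrm iu'$ with $u,u'$ real, we claim that
$$|\Psi-e^{(z^2+z'^2)/2}R_m|\le C(\varepsilon t)^{2m}e^{-(1-\theta^2)(u^2+u'^2)/2}.\tag{C.2}$$
If $\varepsilon t\le1/2$, this follows by summing the Taylor remainder. If $\varepsilon t>1/2$, we bound the two terms separately. In that case $|R_m|\le C(\varepsilon t)^{2m}$, and Hoeffding's lemma gives $|\prod_j\mathbb Ee^{x_j\xi_j}|\le C$ because $|\operatorname{Re}x_j|\le2/\sqrt d$.

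The Laplace transform of $H_a\phi$ is $z^ae^{z^2/2}$. Apply Fourier inversion to (C.2) for each of the four choices of signs. The joint density $p_{V,V'}$ then satisfies
$$\Big|p_{V,V'}(v,v')-\phi(v)\phi(v')\sum_{a+b<2m}R_{ab}H_a(v)H_b(v')\Big|\le C\varepsilon^{2m}e^{-|v|-|v'|}.$$
Every term of the sum has $a<m$ or $b<m$, so it integrates to zero against $F(v)F(v')$. Integrating the remainder proves the lemma. ∎

### C.4 Proof of Lemma B.2

We always have $\varepsilon\le C$. Each of $\sigma$ and $\sigma'$ is marginally uniform, so Khinchin's inequality gives
$$\mathbb E|\zeta_\sigma|^{2m/3}\le Cd^{-2m/3}\le Cd^{-m/2}.$$
It remains to bound $\mathbb E|\rho|^m$.

Let $\mathbb U$ denote the uniform average over sign vectors. The posterior density with respect to $\mathbb U$ is $e^{-J}/\mathbb Ue^{-J}$, where
$$J(\sigma)=\sum_{i=2}^n\frac{\{V_i-\theta T_\sigma(Z_i)\}^2}{2(1-\theta^2)}\ge0.$$
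By Jensen's inequality, this density is at most $e^D$, with $D=2+\mathbb UJ$. Since $\mathbb UT_\sigma^2\le4K$, we have $D\le2+C\sum_{i\ge2}(1+V_i^2)$. Hence $\mathbb ED^r\le C_rn^r$ for each $r$.

We now use the standard level inequality argument (O'Donnell, 2014, Section 9.5). Write $\sigma^S=\prod_{j\in S}\sigma_j$ and $\hat\nu(S)=\mathbb E_\nu\sigma^S$, and put
$$W_r=\sum_{|S|=r}\hat\nu(S)^2,\qquad Q(\sigma)=\sum_{|S|=r}\hat\nu(S)\sigma^S.$$
By hypercontractivity,
$$W_r=\mathbb E_\nu Q\le(\mathbb E_\nu|Q|^D)^{1/D}\le e\,(\mathbb U|Q|^D)^{1/D}\le eD^{r/2}W_r^{1/2}.$$
Thus $W_r\le e^2D^r$.

In the expansion of $(\sigma^\top\sigma')^{2m}$, the monomial $\sigma^S\sigma'^S$ with $|S|=r$ occurs at most $Cd^{(2m-r)/2}$ times. Therefore
$$\mathbb E\rho^{2m}\le C\sum_{r=0}^{2m}d^{-m-r/2}\,\mathbb EW_r\le C\sum_{r=0}^{2m}\Big(\frac nd\Big)^r\big(d^{-1/2}\big)^{2m-r}\le C\Big(\frac nd+d^{-1/2}\Big)^{2m}.$$
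The inequality $\mathbb E|\rho|^m\le(\mathbb E\rho^{2m})^{1/2}$ completes the proof. ∎
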